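# Learning Explicit State Variables Trains Gated Linear Recurrent Networks to Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are hard to train on long-term dependencies, because gradients vanish on their way back through time. Fixed Point Propagation (FPP) instead treats the hidden states as variables and trains on one transition at a time. Its existing guarantees reach only a stationary point, and connect that point to the RNN objective only as a penalty weight tends to infinity. We show that FPP finds globally optimal networks. Our results cover arbitrary data, and networks that are linear in the state, with dense input-dependent transitions of bounded spectral norm. For every penalty weight, each local minimum of the fixed-point objective of a sufficiently wide network minimizes a smoothed RNN objective over networks of all widths. For squared error, the smoothing only rescales the loss. Noisy one-step updates approach this optimum from any admissible initialization, in time polynomial in the memory length. For linear RNNs, a width nearly linear in the memory length suffices. We also obtain an online guarantee for unending streams, and give a task on which exact backpropagation through time needs exponentially many steps from the same starting point.

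## 1 Introduction

A recurrent network has to discover which parts of a long history are worth remembering. The usual approach follows the gradient of the prediction error, computed by backpropagation through time (BPTT) or real-time recurrent learning (RTRL). If the current network forgets quickly, this gradient carries exponentially little information about the distant past (Bengio *et al.*, 1994). Careful initialization helps. An online learner, however, starts each new task from whatever weights the previous one left behind.

Nath *et al.* (2020) proposed to learn the states explicitly. Their algorithm, FPP, stores a state vector for each time step and charges a quadratic penalty, with weight $\lambda$, for violating the recurrence. They proved that it reaches a stationary point on a fixed buffer, and that stationary points of the RNN objective are recovered as $\lambda\to\infty$. Their experiments suggested more: with $\lambda=1$, one-step updates sufficed to learn a dependency spanning many steps. Their theory does not say whether such updates find a good network, or what a fixed $\lambda$ optimizes.

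Related analyses leave these questions open. Methods with auxiliary variables are mostly known to reach stationary points (Carreira-Perpiñán and Wang, 2014; Zeng *et al.*, 2019; Wang *et al.*, 2024). Akiyama (2025) proves global convergence for feedforward networks, given linearly independent inputs and well-conditioned initial weights. Closest to our work, Innocenti *et al.* (2024) show that auxiliary variables turn certain flat saddles of deep linear networks into strict saddles, and conjecture that this holds for all saddles. For gradient descent on RNNs, Hardt *et al.* (2018) assume random inputs, a canonical parameterization and a condition on the target system. Results for nonlinear activations rely on a prescribed random initialization (Allen-Zhu *et al.*, 2019; Agazzi *et al.*, 2023; Cayci and Eryilmaz, 2024).

In this paper we answer both questions for gated linear networks with a spectral-norm bound. The main observation is that explicit states remove vanishing gradients by themselves. In a wide network, if any backpropagated error decays faster than the norm bound requires, the objective has a direction of descent or of negative curvature. Local minima therefore transmit errors with no avoidable loss. This one property makes them globally optimal, and it reduces the effect of a finite $\lambda$ to a smoothing of the loss. Pascanu *et al.* (2013) encouraged a similar property with a regularizer, and Arjovsky *et al.* (2016) built it into the architecture. Here it follows from the objective, although the weights are only bounded from above.

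## 2 Problem Setting and Background

At each time $t$ the learner computes two fixed feature vectors from its observations: a *gate* $g_t\in\mathbb R^a$ with $|g_t|=1$, and an *input* $u_t\in\mathbb R^d$ with $|u_t|\le1$. The target determines a convex loss $\ell_t:\mathbb R^m\to[0,\infty)$ with Lipschitz Hessian and $\nabla^2\ell_t\preceq I$. In particular $|\nabla\ell_t|^2\le2\ell_t$. Squared error $\frac12|\cdot-y_t|^2$ and cross-entropy on logits both qualify. We make no statistical assumptions. We write $\|\cdot\|$ for the spectral norm and $X_+$ for the positive part of a symmetric matrix.

A network of width $k$ has states $h_t\in\mathbb R^k$ and predictions $f_t\in\mathbb R^m$, with $h_0=0$ and

$$
\begin{pmatrix}h_t\\ f_t\end{pmatrix}=M(g_t)h_{t-1}+Bu_t,\qquad M(g)=\sum_{i=1}^a g^{(i)}M_i=(g^\top\otimes I)M. \tag{1}
$$

Here $M\in\mathbb R^{a(k+m)\times k}$ stacks the blocks $M_i$. The case $a=1$, $g_t\equiv1$ is a dense *linear RNN*. With one-hot $g_t=u_t$, the network is a weighted automaton (Rabusseau *et al.*, 2019) and can compute any function of a finite window of symbols.

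We fix a *memory length* $\tau\ge2$ and call a network *admissible* if

$$\|M\|\le\rho,\qquad \rho^2=1-1/\tau .$$

Every linear system with spectral radius below $\rho$ is admissible after a change of basis.

For $\lambda>0$, put $\mu=(\tau-1)/\lambda$ and define the Moreau envelope

$$\bar\ell_t(y)=\min_{\delta}\ \ell_t(y+\delta)+\frac{|\delta|^2}{2\mu}.$$

For squared error, $\bar\ell_t=\ell_t/(1+\mu)$ exactly. In general $\ell_t/(1+\mu)\le\bar\ell_t\le\ell_t$, because $\sqrt{2\ell_t}$ is 1-Lipschitz. The RNN objective on a buffer of $n$ samples, with weight decay $\gamma>0$, is

$$
E(M,B)=\frac1n\sum_{t=1}^n\bar\ell_t(f_t)+\frac\gamma2\|B\|_F^2 . \tag{2}
$$

It evaluates the network (1) running on its own, without stored states. Our benchmark $E^*$ is the infimum of $E$ over admissible networks **of all widths**.

## 3 A Norm-Bounded Fixed-Point Objective for RNNs

Introduce state variables $s=(s_0,\dots,s_n)$ and one-step predictions $(\hat s_t;\hat y_t)=M(g_t)s_{t-1}+Bu_t$. For $x=(M,B,s)$, the fixed-point objective is

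$$
L(x)=\frac1n\sum_{t=1}^n\Big[\ell_t(\hat y_t)+\frac\lambda2|s_t-\hat s_t|^2\Big]+\frac{\lambda}{2\tau n}|s_0|^2+\frac\gamma2\|B\|_F^2. \tag{3}
$$

This is Equation (5) of Nath *et al.* (2020) for a network whose last $m$ coordinates are read out and not fed back, with decay added on $s_0$ and $B$.

Some bound on $M$ is necessary. Without one, a linear network could store $y_t/c$ in $s_{t-1}$ and read it out with weight $c$. For squared error, letting $c\to\infty$ would send (3) to zero on any data. For the algorithm, we enforce the bound with a smooth penalty:

$$
L_\beta=L+R,\qquad R(M)=\beta\operatorname{tr}\big[(M^\top M-\rho^2I)_+^4\big].
$$

Then $L_\beta=\frac1n\sum_t L_{\beta,t}$, where

$$
L_{\beta,t}=\ell_t(\hat y_t)+\tfrac\lambda2|s_t-\hat s_t|^2+1_{\{t=1\}}\tfrac\lambda{2\tau}|s_0|^2+\tfrac\gamma2\|B\|_F^2+R(M).
$$

Each term involves only the weights and two adjacent states.

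---

**Algorithm 1** One-step FPP with a spectral penalty and noise

**Input:** a buffer of $n$ samples, a starting point $x$, a step size $\eta$, and a number of updates $J$.

1. Repeat $J$ times:
   - Sample $t$ uniformly from $\{1,\dots,n\}$.
   - Draw $\xi$ with independent uniform $\pm1$ entries on $M,B,s_{t-1},s_t$, and zeros elsewhere.
   - Set $x\leftarrow x-\eta(\nabla L_{\beta,t}(x)+\xi)$.
2. Return the admissible network $(\bar M,B)$, where $\bar M=M\min\{1,\rho/\|M\|\}$.

---

The analysis is based on the errors

$$
e_t=-\nabla\ell_t(\hat y_t),\qquad p_t=\lambda(s_t-\hat s_t),\qquad q_t=(p_t;e_t)\quad(1\le t\le n),\qquad p_0=\tfrac\lambda\tau s_0 .
$$

When the states are stationary, $p_{t-1}=M(g_t)^\top q_t$, which is the backpropagation recursion. Admissibility gives $|p_{t-1}|\le\rho|q_t|$. If this inequality is strict, part of the error is lost. An unused direction of the state space can then store the lost part one step earlier, and a small new weight can read it out. This lowers $L$ at second order, however far in the past the cause of the error lies.

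## 4 Convergence Results

We give three kinds of guarantee: for the objective, for the algorithm on a fixed buffer, and for the online setting. Using an unused direction to certify global optimality is an idea from low-rank optimization (Burer and Monteiro, 2005; Haeffele and Vidal, 2017). Our treatment of noise follows Ge *et al.* (2015) and Jin *et al.* (2021). The new steps are a bound on suboptimality in terms of the lost error, and a direction that converts lost error into curvature. Full proofs are in Appendix A.

### 4.1 Recovering Optimal RNN Solutions for a Fixed Penalty Weight

**Theorem 1.** *Let $k\ge n+2$ and $\lambda,\gamma>0$. On the set $\{\|M\|\le\rho\}$, every local minimum $(M,B,s)$ of $L$ is a global minimum, and*

$$L(M,B,s)=E(M,B)=E^*.$$

*At such a point, $|p_{t-1}|=\rho|q_t|$ for all $1\le t\le n$.*

Thus for squared error, every local minimum exactly solves the ordinary admissible RNN problem with weight decay $(1+\mu)\gamma$. No limit in $\lambda$ is needed.

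For rates we need a quantitative version, which also allows narrower networks. Fix $\epsilon\in(0,1]$. Let $K\ge2$ be an upper bound on $\tau$, $\lambda^{\pm1}$, $\gamma^{\pm1}$, $1/\epsilon$, every $\ell_t(0)$, and the Lipschitz constants of the $\nabla^2\ell_t$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\beta\ge K^C$, and assume one of these conditions:*

- *(a) the network is linear and $k\ge C(m+d)\,\tau\log(nK)$;*
- *(b) $k\ge n+2$;*
- *(c) $k\ge K^C$ and $\lambda\ge4\tau(1+E^*)/\epsilon$.*

*Put $\zeta=(nkK)^{-C}$. If $L_\beta(x)\le2K$, $|\nabla L_\beta(x)|\le\zeta$ and $\nabla^2L_\beta(x)\succeq-\zeta I$, then $L_\beta(x)\le E^*+\epsilon$.*

Conditions (a) and (b) allow $\lambda=1$. The width in (c) does not depend on the buffer length. For comparison with (a), merely delaying $m$ inputs by $\tau$ steps takes $m\tau$ state units.

### 4.2 Convergence of FPP to a Global Minimum for a Fixed Buffer

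**Theorem 3.** *Let $\beta$ and $k$ be as in Theorem 2, and let the starting point satisfy $L_\beta(x_0)\le K$. There is a universal constant $C'$ such that, if*

$$\eta\le(K+\beta+n+k+a+m+d)^{-C'},\qquad J=\lceil\eta^{-11/6}\rceil,$$

*then with probability at least $1-\eta^{1/7}$, Algorithm 1 ends with*

$$L_\beta(x_J)\le E^*+2\epsilon\qquad\text{and}\qquad E(\bar M,B)\le E^*+2\epsilon .$$

Every admissible starting point is covered by taking $K\ge L(x_0)$, including the point where all weights and states are zero. The number of updates is polynomial in all parameters. It does not depend on the conditioning of the data or of the initial weights.

### 4.3 Online Prediction on an Unending Stream

Divide the stream into blocks of length $n$, and empty the buffer at the start of each block. Predict $0$ on the first step of a block. On later steps, predict by running the current network over the observations of the block so far.

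After seeing the $i$-th target of the block, run Algorithm 1 from the current weights and zero states, with $\gamma=\gamma_0/i$. If the run ends with $L_\beta>K+2$, reset the weights to zero. In this subsection $K$ need not bound $\gamma^{\pm1}$.

**Corollary 1.** *There are $n,k,\gamma_0,\beta,1/\eta,J$, polynomial in $K,a,m,d$, such that for every fixed stream and every block $I$,*

$$
\mathbb E\sum_{t\in I}\bar\ell_t(\mathrm{prediction}_t)\le(1+\epsilon)\sum_{t\in I}\bar\ell_t(f^\circ_t)+\epsilon n .
$$

*Here $f^\circ$ is the output of any admissible network of any width, with $\|B^\circ\|_F\le K$, run from the start of the stream.*

The buffer size and the number of updates per step do not grow with time. The comparator may differ from block to block, so no past experience leaves the learner unable to acquire a new dependency.

## 5 Comparison to BPTT

Exponentially slow gradient descent is a known phenomenon (Bengio *et al.*, 1994; Shamir, 2019). We verify that it persists under our penalty and our noise, so that the guarantees above are due to the explicit states.

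Consider the Cycle World task used by Nath *et al.* (2020), with period $H$. The input is $u_t=1_{\{t\equiv1\bmod H\}}$, the target is $y_t=u_{t+1}$, and $n$ is a multiple of $H$. Use a linear network and squared error, with $\tau=H$, $\lambda=1$ and $\gamma=1/(10H^2)$.

The zero network has objective $E_0=1/(2H^2)$. A delay line with links $\rho$ and input weight $\rho^{-(H-1)}$ predicts perfectly. Since $\rho^{-2(H-1)}<3$, we have $E^*<0.3E_0$.

**Proposition 1.** *There are universal constants $c_0,C_0>0$ such that the following holds for $H\ge C_0$ and any width. Run gradient descent on $E+R$ with step size $\eta\le c_0$, from $\|M_0\|\le1/2$. Each gradient may be perturbed by noise with conditional mean zero and conditional second moment at most $\nu^2$. The probability that $E$ falls below $0.9E_0$ within $J$ steps is at most*

$$C_0H^2\big(\|B_0\|_F^2+\nu\eta\sqrt J\big)+C_0\,\eta J e^{-c_0H}.$$

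Take $B_0=0$, any $\|M_0\|\le1/2$, zero states, and $n$ polynomial in $H$. By Theorem 3, FPP with width $O(H\log H)$ reaches $E\le0.5E_0$ in polynomially many updates. Noiseless descent along the exact gradient, whether computed by BPTT or RTRL, needs exponentially many steps. It also fails with high probability when given FPP's injected noise, number of updates and sufficiently small inverse-polynomial step size, because then $\eta\sqrt J=O(\eta^{1/12})$.

## 6 Conclusion

For gated linear networks, learning explicit states yields global optimality from one-step updates, with a fixed penalty weight and an arbitrary admissible starting point. The reason is that the fixed-point objective rewards a network for carrying errors back in time.

The results have limits. Our polynomials have large degree, and we have not tried to reduce it. The optimal predictor coincides with regularized kernel regression, so the contribution concerns how recurrent networks can be trained, and does not enlarge the class of efficiently learnable functions. Targets that need exponentially large $\|B\|_F$ fall outside the polynomial guarantee. Proposition 1 also does not exclude that BPTT succeeds from a well-chosen initialization. The main open question is how much of the argument survives when the recurrence is nonlinear in the state.

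## References

Agazzi, A., Lu, J., and Mukherjee, S. (2023). Global optimality of Elman-type RNN in the mean-field regime. arXiv:2303.06726.

Akiyama, S. (2025). Block coordinate descent for neural networks provably finds global minima. *NeurIPS*.

Allen-Zhu, Z., Li, Y., and Song, Z. (2019). On the convergence rate of training recurrent neural networks. *NeurIPS*.

Arjovsky, M., Shah, A., and Bengio, Y. (2016). Unitary evolution recurrent neural networks. *ICML*.

Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Burer, S. and Monteiro, R. (2005). Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*.

Carreira-Perpiñán, M. and Wang, W. (2014). Distributed optimization of deeply nested systems. *AISTATS*.

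Cayci, S. and Eryilmaz, A. (2024). Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

Ge, R., Huang, F., Jin, C., and Yuan, Y. (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.

Gonon, L., Grigoryeva, L., and Ortega, J.-P. (2022). Reservoir kernels and Volterra series. arXiv:2212.14641.

Haeffele, B. and Vidal, R. (2017). Global optimality in neural network training. *CVPR*.

Hardt, M., Ma, T., and Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*.

Innocenti, F., Achour, E. M., Singh, R., and Buckley, C. (2024). Only strict saddles in the energy landscape of predictive coding networks? *NeurIPS*.

Jin, C., Netrapalli, P., Ge, R., Kakade, S., and Jordan, M. (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM*.

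Nath, S., Liu, V., Chan, A., Li, X., White, A., and White, M. (2020). Training recurrent neural networks online by learning explicit state variables. *ICLR*.

Pascanu, R., Mikolov, T., and Bengio, Y. (2013). On the difficulty of training recurrent neural networks. *ICML*.

Rabusseau, G., Li, T., and Precup, D. (2019). Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*.

Shamir, O. (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*.

Wang, Y., Zhang, C., and Chen, X. (2024). An augmented Lagrangian method for training recurrent neural networks. arXiv:2402.13687.

Zeng, J., Lau, T., Lin, S., and Yao, Y. (2019). Global convergence of block coordinate descent in deep learning. *ICML*.

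## A Full Proofs

### A.1 Recovery of Optimal RNN Solutions

Put $z_t=g_t\otimes q_t$ for $1\le t\le n$, and $z_{n+1}=0$. Let $S,P,Z$ be the matrices whose columns, for $t=0,\dots,n$, are $s_t/\sqrt n$, $p_t/\sqrt n$ and $z_{t+1}/\sqrt n$. Define

$$\Xi=P-M^\top Z,\qquad G=\frac1n\sum_{t=1}^n q_tu_t^\top .$$

Differentiating (3) gives

$$
\nabla_sL=\Xi/\sqrt n,\qquad\nabla_ML=-ZS^\top,\qquad\nabla_BL=\gamma B-G. \tag{4}
$$

We write $r_t=s_t-\hat s_t$, and denote the state penalty in (3) by

$$\Pi=\frac\lambda{2n}\Big(\sum_{t=1}^n|r_t|^2+\frac{|s_0|^2}\tau\Big).$$

We first compare the networks to a convex problem. Define features $\Phi_t=(\Phi_t^{(j)})_{j\ge0}$ by

$$\Phi_0=0,\qquad\Phi_t^{(0)}=u_t,\qquad\Phi_t^{(j+1)}=\rho\,g_t\otimes\Phi_{t-1}^{(j)}.$$

These are a variant of the Volterra features of Gonon *et al.* (2022), and they satisfy $|\Phi_t|^2\le\sum_j\rho^{2j}=\tau$. For linear maps $W$ from the feature space to $\mathbb R^m$, put

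$$V(W)=\frac1n\sum_t\bar\ell_t(W\Phi_t)+\frac\gamma2\|W\|_F^2,\qquad V^*=\min_W V(W).$$

**Lemma 1.** *For each admissible network there is a map $W$ with $\|W\|_F\le\|B\|_F$ and $f_t=W\Phi_t$ on every input sequence. Moreover, for every $s$,*

$$V^*\le V(W)\le E(M,B)\le L(M,B,s).$$

*In particular, $V^*\le E^*$.*

*Proof.* Set $B^{(0)}=B$. Split $B^{(j)}=(U_j;W_j)$ into its first $k$ and last $m$ rows, and set $B^{(j+1)}=\rho^{-1}[M_1U_j,\dots,M_aU_j]$. Induction on $t$ gives $(h_t;f_t)=\sum_jB^{(j)}\Phi_t^{(j)}$. Also,

$$\|B^{(j+1)}\|_F^2=\rho^{-2}\|MU_j\|_F^2\le\|B^{(j)}\|_F^2-\|W_j\|_F^2 .$$

Summing over $j$ shows that $W=(W_j)_j$ has the stated properties, and so $V(W)\le E$.

For the last inequality, let $b_t=\hat s_t-h_t$ and $\delta_t=\hat y_t-f_t$. Then $(b_t;\delta_t)=M(g_t)(s_{t-1}-h_{t-1})$. Hence $|b_1|^2+|\delta_1|^2\le\rho^2|s_0|^2$, and

$$|b_{t+1}|^2+|\delta_{t+1}|^2\le\rho^2|b_t+r_t|^2\le|b_t|^2+(\tau-1)|r_t|^2 .$$

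The last step uses $|b+r|^2\le|b|^2/\rho^2+|r|^2/(1-\rho^2)$. Summing gives $\sum_t|\delta_t|^2\le2n\mu\Pi$. Now apply $\bar\ell_t(f_t)\le\ell_t(\hat y_t)+|\delta_t|^2/(2\mu)$. ∎

The next lemma bounds suboptimality in terms of the lost error. Define

$$\Lambda=\rho^2Z^\top Z-P^\top P,\qquad D=(\rho^2I-MM^\top)_+,\qquad\chi=\|D^{1/2}Z\| .$$

Substituting $P=M^\top Z+\Xi$ gives

$$
\|\Lambda_+\|\le\chi^2+2\|M\|\,\|Z\|_F\|\Xi\|_F. \tag{5}
$$

**Lemma 2.** *Let $\Gamma=\frac\tau{2\lambda}\operatorname{tr}\Lambda$. At every point, admissible or not, $\Gamma\le\mu L$ and*

$$L-V^*\le\Gamma+\frac\tau{2\gamma}\|\Lambda_+\|+\frac{\|\nabla_BL\|_F^2}{2\gamma}+\langle\Xi,S\rangle .$$

*Proof.* Convexity of $\ell_t$ gives $\bar\ell_t(y)\ge\ell_t(\hat y_t)-\langle e_t,y-\hat y_t\rangle-\frac\mu2|e_t|^2$. Insert this in $V$ and minimize over $W$:

$$
V^*\ge\frac1n\sum_t\Big[\ell_t(\hat y_t)+\langle e_t,\hat y_t\rangle-\frac\mu2|e_t|^2\Big]-\frac1{2\gamma}\Big\|\frac1n\sum_te_t\Phi_t^\top\Big\|_F^2. \tag{6}
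$$

We evaluate the right side with three identities.

First, pair $(\hat s_t;\hat y_t)=M(g_t)s_{t-1}+Bu_t$ with $q_t$ and average. Since $\langle P,S\rangle-\frac1n\sum_{t\ge1}\langle p_t,\hat s_t\rangle=2\Pi$, we get

$$\frac1n\sum_t\langle e_t,\hat y_t\rangle=2\Pi-\langle\Xi,S\rangle+\langle G,B\rangle .$$

Second, $n\operatorname{tr}\Lambda=\rho^2\sum_t|e_t|^2-\frac1\tau\sum_{t\ge1}|p_t|^2-|p_0|^2$. Therefore

$$\Gamma=\frac\mu{2n}\sum_t|e_t|^2-\Pi .$$

This is at most $\mu L$, because $|e_t|^2\le2\ell_t(\hat y_t)$.

Third, let $\mathcal K_{tt'}=\langle\Phi_t,\Phi_{t'}\rangle$ for $0\le t,t'\le n$. For $t,t'\ge1$,

$$\mathcal K_{tt'}=\langle u_t,u_{t'}\rangle+\rho^2\langle g_t,g_{t'}\rangle\mathcal K_{t-1,t'-1}.$$

Multiply by $\langle q_t,q_{t'}\rangle/n^2$ and sum. Using $\langle q_t,q_{t'}\rangle=\langle p_t,p_{t'}\rangle+\langle e_t,e_{t'}\rangle$ and $\langle z_t,z_{t'}\rangle=\langle g_t,g_{t'}\rangle\langle q_t,q_{t'}\rangle$, we obtain

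$$\Big\|\frac1n\sum_te_t\Phi_t^\top\Big\|_F^2=\|G\|_F^2+\frac1n\langle\Lambda,\mathcal K\rangle .$$

Subtracting (6) from $L$ now yields

$$L-V^*\le\Gamma+\frac{\langle\Lambda,\mathcal K\rangle}{2\gamma n}+\frac{\|\gamma B-G\|_F^2}{2\gamma}+\langle\Xi,S\rangle .$$

The claim follows from (4), $\mathcal K\succeq0$ and $\operatorname{tr}\mathcal K\le n\tau$. ∎

We now turn lost error into curvature. Let $w_1$ be a top unit left singular vector of $D^{1/2}Z$, and put $w=D^{1/2}w_1$. Then $|w|\le1$ and $|Z^\top w|=\chi$. Put $c=2+6\lambda$ and $\alpha_t=\langle z_{t+1},w\rangle/c$. For a unit vector $v\in\mathbb R^k$, let $\Delta$ be the direction that changes $M$ by $wv^\top$, changes each $s_t$ by $\alpha_tv$, and leaves $B$ fixed. Note that $|\Delta|^2\le1+n\chi^2/c^2$.

**Lemma 3.** *Assume $\|M\|\le1$. Let $\sigma=|S^\top v|$ and $Y=\rho^2I+(M^\top M-\rho^2I)_+$. Then*

$$\nabla^2L[\Delta,\Delta]\le c\sigma^2-\chi^2/c, \tag{7}$$

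*and for all real $\delta$,*

$$(M+\delta wv^\top)^\top(M+\delta wv^\top)\preceq Y+\delta^2\rho^2vv^\top. \tag{8}$$

*Proof.* Write $\hat h_t=(\hat s_t;\hat y_t)$, and use primes for derivatives along $\Delta$. Then

$$\hat h_t'=(g_t^\top\otimes I)\big(\langle v,s_{t-1}\rangle w+\alpha_{t-1}Mv\big),\qquad\hat h_t''=2\alpha_{t-1}(g_t^\top\otimes I)w .$$

So $|\hat h_t'|^2\le2\langle v,s_{t-1}\rangle^2+2\alpha_{t-1}^2$ and $\langle q_t,\hat h_t''\rangle=2c\alpha_{t-1}^2$. It follows that

$$
\begin{aligned}
nL''&\le\sum_{t=1}^n\Big[|\hat y_t'|^2+\lambda|\alpha_tv-\hat s_t'|^2-\langle q_t,\hat h_t''\rangle\Big]+\frac\lambda\tau\alpha_0^2\\
&\le c\sum_{t=0}^n\big(\langle v,s_t\rangle^2+\alpha_t^2\big)-2c\sum_{t=0}^n\alpha_t^2 .
\end{aligned}
$$

Since $\sum_t\alpha_t^2=n\chi^2/c^2$, this is (7).

The singular value decomposition of $M$ shows that $MY^{-1}M^\top+D/\rho^2=I$. Hence the block matrix $[MY^{-1/2},\,D^{1/2}/\rho]$ has norm one. For any $y\in\mathbb R^k$, it maps $(Y^{1/2}y;\ \delta\rho\langle v,y\rangle w_1)$ to $(M+\delta wv^\top)y$. This proves (8). ∎

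**Proof of Theorem 1.** At a local minimum, $\Xi=0$ and $\nabla_BL=0$. The matrix $S$ has $n+1<k$ columns, so we may choose $v$ with $S^\top v=0$. Here $Y=\rho^2I$, and by (8) the matrix

$$M_\delta=(M+\delta wv^\top)(I+\delta^2vv^\top)^{-1/2}=M+\delta wv^\top-\tfrac{\delta^2}2Mvv^\top+O(\delta^3)$$

is admissible. Move the states to $s_t+\delta\alpha_tv$ at the same time. By (4), $(\nabla_ML)v=0$, so the gradient is orthogonal to both $wv^\top$ and $Mvv^\top$. By (7), $L$ changes by at most $-\delta^2\chi^2/(2c)+o(\delta^2)$. Therefore $\chi=0$.

Since $D=\rho^2I-MM^\top$ and $P=M^\top Z$, we get $\Lambda=Z^\top DZ=0$. Its diagonal gives $|p_{t-1}|=\rho|q_t|$. Lemma 2 gives $L\le V^*$, while Lemma 1 gives $V^*\le E^*\le E\le L$ throughout the admissible set. ∎

The sublevel sets of $L$ in the admissible set are compact, so a minimum exists. The proof therefore also shows that $E^*=V^*$.

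**Proof of Theorem 2.** Write $\mathrm{poly}$ for quantities bounded by $K^{O(1)}$, with an exponent independent of $C$. We take $C$ large.

*Step 1: bounds on the set $\{L_\beta\le2K\}$.* Let $X=M^\top M$ and $\theta=\|(X-\rho^2I)_+\|$. Then $\theta\le(2K/\beta)^{1/4}$, so $\|M\|\le1-1/(4\tau)$. The terms of (3) bound $\|B\|_F$, $\|P\|_F$ and $\|Z\|_F$ by $\mathrm{poly}$. The identity $s_t=\hat s_t+p_t/\lambda$ gives

$$\|S\|_F\le\|M\|\|S\|_F+\|B\|_F+(\tau/\lambda)\|P\|_F,$$

so $\|S\|_F\le\mathrm{poly}$. At the point in the theorem we also have $\|\Xi\|_F\le\sqrt n\,\zeta$.

*Step 2: the spectral penalty.* Let $\psi(y)=\beta(y-\rho^2)_+^4$, so that $R=\operatorname{tr}\psi(X)$. By (4),

$$\nabla R=2M\psi'(X)=\nabla_ML_\beta+ZS^\top .$$

Comparing eigenvalues gives

$$R\le\frac\theta{8\rho^2}\langle\nabla R,M\rangle\le\theta\big(\zeta\sqrt k+\|Z\|_F\|S\|_F\big)\le\mathrm{poly}\cdot\theta .$$

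Since $\psi$ is nondecreasing, $\operatorname{tr}\psi$ is monotone in the semidefinite order. Also $\psi(Y)=\psi(X)$ and $\psi'(Y)=\psi'(X)$. So (8) implies

$$R(M+\delta wv^\top)\le R(M)+\delta^2\rho^2v^\top\psi'(X)v+o(\delta^2).$$

Because $\rho^2\psi'(X)\preceq X\psi'(X)$, we conclude that

$$\nabla^2R[\Delta,\Delta]\le v^\top M^\top(\nabla R)v\le\zeta+\|Z\|_F\,\sigma .$$

*Step 3: the gap.* Choose $v$ to minimize $\sigma$. Combining the last bound with (7) and $\nabla^2L_\beta\succeq-\zeta I$ gives $\chi^2\le\mathrm{poly}\cdot(\sigma+n\zeta)$. By (5), Lemma 2 and $\operatorname{tr}\Lambda\le(n+1)\|\Lambda_+\|$,

$$
L_\beta-E^*\le\min\big\{\mu L_\beta,\ n\cdot\mathrm{poly}\cdot(\sigma+n\zeta)\big\}+\mathrm{poly}\cdot(\sigma+n\zeta+\theta). \tag{9}
$$

*Step 4: a nearly unused direction.* Under (b), $\sigma=0$, and (9) is at most $\epsilon$.

Under (c), $\sigma\le\|S\|_F/\sqrt k$, so (9) gives $L_\beta-E^*\le\mu L_\beta+\epsilon/2$. Since $\mu\le1/4$ and $\mu E^*\le\epsilon/4$, it follows that $L_\beta-E^*\le\epsilon$.

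Under (a), split $M=(A;A_y)$ and $B=(U;U_y)$ into state and output rows. Set $p_t=0$ and $e_t=0$ for $t>n$, and let $T=\lceil C\tau\log(nK)/4\rceil$. Then $\|A\|^T\le(nK)^{-C/16}$. Iterating $P=M^\top Z+\Xi$ gives

$$p_t=\sum_{j<T}(A^\top)^jA_y^\top e_{t+j+1}+\mathrm{err}_t,$$

where

$$\Big(\frac1n\sum_t|\mathrm{err}_t|^2\Big)^{1/2}\le\|A\|^T\|P\|_F+4\tau\|\Xi\|_F .$$

For $t\ge T$ we also have

$$s_t=A^Ts_{t-T}+\sum_{i<T}A^i\big(Uu_{t-i}+p_{t-i}/\lambda\big),$$

where $A^T$ is the $T$-th power of $A$. Substitute the first expansion into the second, and drop $A^Ts_{t-T}$ and the error terms. What remains is one fixed linear function of $(u_{t-T+1},\dots,u_t,e_{t-T+2},\dots,e_{t+T})$.

The first $T$ columns of $S$ add at most $T$ to the rank. Hence $S$ is within Frobenius distance $\mathrm{poly}\cdot\big((nK)^{-C/16}+\sqrt n\,\zeta\big)$ of a matrix of rank at most

$$Td+(2T-1)m+T<k .$$

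This distance bounds $\sigma$, so (9) is again at most $\epsilon$. ∎

### A.2 Convergence on a Fixed Buffer

We need a saddle-escape lemma that uses smoothness only near a sublevel set and controls the last iterate.

**Lemma 4.** *Let $\varphi\ge0$ be twice continuously differentiable, let $Q\ge2$, and suppose $\varphi_*,\varphi(x_0)\le F\le Q$. Put $\mathcal U=\{\varphi\le F+1\}$. Let $x_{j+1}=x_j-\eta G_j$, where $G_j$ has conditional mean $\nabla\varphi(x_j)$. Assume:*

1. *On each unit ball centered in $\mathcal U$, the Hessian is $Q$-Lipschitz and has norm at most $Q$. When $x_j$ lies in such a ball, $|G_j|\le Q$.*
2. *For every unit vector $v$, the conditional variance of $\langle v,G_j\rangle$ is at least $1/Q$.*
3. *At each $x\in\mathcal U$ with $\varphi(x)>\varphi_*$, either $|\nabla\varphi(x)|\ge1/Q$ or the Hessian has an eigenvalue at most $-1/Q$.*

*There is a universal $C_1$ such that, for $\eta\le Q^{-C_1}$ and $J=\lceil\eta^{-11/6}\rceil$, we have $\varphi(x_J)\le\varphi_*+2/Q$ with probability at least $1-\eta^{1/7}$.*

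*Proof.* The symbols $\lesssim$ and $\gtrsim$ hide factors $(Q\log(1/\eta))^{O(1)}$. Put $r=\eta^{1/3}$ and $T=\lceil(Q/\eta)\log(1/\eta)\rceil$, so that $\eta T\lesssim1$.

Divide the run into rounds. A round starting at $x\in\mathcal U$ is a single step if $\varphi(x)\le\varphi_*$ or $|\nabla\varphi(x)|>r$. Otherwise it is *long*: it continues until the iterate leaves the ball of radius $r$ around $x$, or until $T$ steps have passed. Let $N$ be the length of a round and $\delta$ the change in $\varphi$ over it. We claim that, conditionally on the past,

$$
\mathbb E\delta^2\lesssim\eta^2\,\mathbb EN,\qquad\text{and}\qquad-\mathbb E\delta\gtrsim\eta^{5/3}\,\mathbb EN\ \text{ if }\varphi(x)>\varphi_*. \tag{10}
$$

*Single steps.* Here $|\delta|\lesssim\eta$ and $\mathbb E\delta\le-\eta|\nabla\varphi(x)|^2+\eta^2Q^3$, which gives (10).

*Long rounds.* Restart the index at $x_0=x$. All iterates stay within $2r$ of $x$, so $\varphi$ varies by $\lesssim r^2$. Also $N\ge\min\{T,r/(\eta Q)\}\gtrsim\eta^{-2/3}$. This proves the first part of (10).

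Let $\Sigma=\mathbb E\sum_{j<N}|\nabla\varphi(x_j)|^2$. Smoothness gives $\mathbb E\delta\le-\eta\Sigma+T\eta^2Q^3$. Cauchy–Schwarz and orthogonality of martingale increments give $\mathbb E|x_N-x|^2\le2\eta^2T(\Sigma+Q^2)$. Together,

$$\mathbb E\delta\le-\frac{r^2\,\mathbb P(\text{exit})}{2\eta T}+\eta Q^2+T\eta^2Q^3 .$$

The last two terms are $\lesssim\eta$. It therefore suffices to show $\mathbb P(\text{exit})\gtrsim1$, for then $-\mathbb E\delta\gtrsim\eta^{2/3}\gtrsim\eta^{5/3}T$.

Let $v$ be a unit eigenvector of $\nabla^2\varphi(x)$ with eigenvalue $-\kappa$, where $1/Q\le\kappa\le Q$. Put

$$y_j=\langle v,x_j-x\rangle-\langle v,\nabla\varphi(x)\rangle/\kappa,\qquad\omega_j=\langle v,G_j-\nabla\varphi(x_j)\rangle .$$

For $j<N$, Taylor's theorem gives $y_{j+1}=(1+\eta\kappa)y_j-\eta\omega_j+O(\eta Qr^2)$. For $j\ge N$, redefine the $\omega_j$ to be fresh random signs. Set

$$\Omega=y_0-\eta\sum_{j<T}(1+\eta\kappa)^{-j-1}\omega_j .$$

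If there is no exit, then $|y_T|\lesssim r$. Since $(1+\eta\kappa)^{-T}\le\eta^{1/2}$, the recursion then forces $|\Omega|\lesssim\eta^{2/3}$.

On the other hand, assumption 2 gives $\mathbb E\Omega^2\gtrsim y_0^2+\eta$, and the Azuma–Hoeffding inequality gives $\mathbb E\Omega^4\lesssim y_0^4+\eta^2$. By the Paley–Zygmund inequality, $|\Omega|\gtrsim\eta^{1/2}$ with probability $\gtrsim1$. For $C_1$ large, this event forces an exit. This proves (10).

*Combining the rounds.* Stop the process if a round ends outside $\mathcal U$. Fix $b\ge\varphi_*$. Over one round, $(\varphi-b)_+^2$ increases by at most $2(\varphi(x)-b)_+\delta+\delta^2$. By (10), the expected increase is $\lesssim\eta^2\mathbb EN$.

Start at a round boundary with $\varphi\le b$. By optional stopping and Markov's inequality, the probability that some subsequent round beginning before time $J$ ends above $b+1/Q$ is $\lesssim\eta^2(J+T)\lesssim\eta^{1/6}$. Taking $b=F$ shows that the process is stopped in these rounds with probability $\lesssim\eta^{1/6}$.

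By (10) and $\varphi\ge0$, the expected time until the process is stopped or reaches a boundary with $\varphi\le\varphi_*$ is $\lesssim\eta^{-5/3}$. This time exceeds $J$ with probability $\lesssim\eta^{1/6}$. From that boundary, apply the previous estimate with $b=\varphi_*$.

Finally, $\varphi$ varies by at most $1/Q$ within a round. The total failure probability is $\lesssim\eta^{1/6}$, which is at most $\eta^{1/7}$ for $C_1$ large. ∎

**Proof of Theorem 3.** Apply Lemma 4 with $\varphi=L_\beta$, $\varphi_*=E^*+\epsilon$ and $F=2K-1$. The zero network shows that $E^*\le K$, so $\varphi_*\le F$. We check that the assumptions hold with a polynomially bounded $Q\ge4/\epsilon$.

By Step 1 above, $\mathcal U$ has polynomial radius. On sets of polynomial radius, each $L_{\beta,t}$ has polynomially bounded gradient, Hessian and Hessian Lipschitz constant. For the term $R$, this follows because $\psi$ is $C^3$. The Daleckii–Krein formulas express the first two derivatives of $X\mapsto\psi'(X)$ through divided differences of $\psi'$ (Bhatia, 1997, Section V.3), and these are bounded by the suprema of $|\psi''|$ and $|\psi'''|$ on the relevant interval. This gives assumption 1.

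Each coordinate receives an independent sign with probability at least $1/n$, which gives assumption 2. Assumption 3 is Theorem 2.

Hence $L_\beta(x_J)\le E^*+3\epsilon/2$ with the stated probability, and on the event used in Lemma 4 we also have $x_J\in\mathcal U$. Now $\|M-\bar M\|\le\theta$. Replacing $M$ by $\bar M$ moves the one-step predictions by at most $\theta\|S\|_F$ in root mean square, and so raises $L$ by at most $\mathrm{poly}\cdot\theta\le\epsilon/2$. Lemma 1 then gives

$$E(\bar M,B)\le L(\bar M,B,s)\le E^*+2\epsilon .\qquad∎$$

### A.3 The Online Guarantee

**Proof of Corollary 1.** Put $\delta=\epsilon/10$, $\gamma_0=2\tau/\delta$, $n=\lceil K^2\tau^2/\delta^2\rceil$ and $k=n+2$. Index a block by $i=1,\dots,n$, and compute $\Phi_i$ from that block alone. Each $\bar\ell_i$ is convex, nonnegative and 1-smooth, so

$$
\bar\ell_i(y+y')\le(1+\delta)\bar\ell_i(y)+|y'|^2/\delta. \tag{11}
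$$

Let $l_i(W)=\bar\ell_i(W\Phi_i)$, and let $W^{i}$ minimize $\sum_{j<i}l_j(W)+\frac{\gamma_0}2\|W\|_F^2$. The standard inequality for regularized leaders (Shalev-Shwartz, 2012, Lemma 2.3) states that for every $W$,

$$\sum_il_i(W^{i+1})\le\sum_il_i(W)+\tfrac{\gamma_0}2\|W\|_F^2 .$$

Strong convexity gives $\|W^{i+1}-W^{i}\|_F\le\|\nabla l_i(W^{i})\|_F/\gamma_0$. Since $\|\nabla l_i\|_F^2\le2\tau l_i$, it follows that $l_i(W^{i+1})\ge(1-\delta)l_i(W^{i})$.

Let $W^\circ$ represent the comparator, as in Lemma 1. Dropping the history before the block changes its $i$-th prediction by at most $K\sqrt\tau\rho^i$. These changes have squared sum at most $K^2\tau^2$. Using (11),

$$
(1-\delta)\sum_il_i(W^{i})\le(1+\delta)\sum_i\bar\ell_i(f_i^\circ)+2\delta n. \tag{12}
$$

The reset rule ensures that every run ends with $R(M)\le K+2$ and $\|B\|_F^2\le2n(K+2)/\gamma_0$. So the next prediction loss and the next starting objective are polynomially bounded, independently of $\beta$. We can therefore apply Theorem 3 under condition (b), with accuracy $\epsilon'=\delta/(2n)$ and a polynomially larger $K$.

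A successful run triggers no reset. Because $E^*=V^*$, it returns a network whose map $W$ satisfies $V(W)\le V^*+2\epsilon'$. If this network is used at step $i$, strong convexity gives

$$|(W-W^{i})\Phi_i|^2\le4n\tau\epsilon'/\gamma_0=\delta^2 .$$

By (11), its loss is at most $(1+\delta)l_i(W^{i})+\delta$. Choose $\eta$ small enough that failed runs add at most $\delta$ per step in expectation. Combining with (12), the expected loss on the block is at most

$$\frac{(1+\delta)^2}{1-\delta}\sum_i\bar\ell_i(f_i^\circ)+5\delta n,$$

which proves the claim. ∎

### A.4 The Lower Bound for BPTT

**Proof of Proposition 1.** Consider the region $\|M\|\le3/4$, where $R=0$. The prediction $f_t$ is linear in $B$. Its coefficient at lag $j$ is at most $(3/4)^j\|B\|_F$ in size, and the gradient of that coefficient in $M$ has Frobenius norm at most $j(3/4)^{j-1}\|B\|_F$. When $y_t=1$, only lags $j\ge H-1$ contribute. Hence

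$$E=E_0-\langle b(M),B\rangle+\frac1{2Hn}\sum_tf_t^2+\frac\gamma2\|B\|_F^2,$$

where $b$ and its derivative have norm at most $\omega=O((4/5)^H)$. The sum of squares is a positive semidefinite form in $B$ of bounded norm.

It follows that $\|\nabla_ME\|_F=O(\|B\|_F^2+\omega^2)$. For large $H$, we also have $E\ge E_0-\omega^2/(2\gamma)\ge0.9E_0$ throughout the region. It remains to bound the probability of leaving it.

Let $N$ be the exit time, capped at $J$. For $j<N$ and $\eta\le c_0$, conditionally on the past,

$$
\begin{aligned}
\mathbb E\|B_{j+1}\|_F^2&\le\big((1-\eta\gamma)\|B_j\|_F+\eta\omega\big)^2+\eta^2\nu^2\\
&\le(1-\eta\gamma)\|B_j\|_F^2+\eta\omega^2/\gamma+\eta^2\nu^2 .
\end{aligned}
$$

Summing gives

$$\eta\gamma\,\mathbb E\sum_{j<N}\|B_j\|_F^2\le\|B_0\|_F^2+J\eta\omega^2/\gamma+J\eta^2\nu^2 .$$

Adding the drift and the noise in $M$, we obtain

$$\mathbb E\|M_N-M_0\|_F\le O\!\left(\frac{\|B_0\|_F^2+J\eta^2\nu^2}\gamma+\frac{J\eta\omega^2}{\gamma^2}\right)+\nu\eta\sqrt J .$$

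An exit requires $\|M_N-M_0\|_F\ge1/4$. We may assume $\nu\eta\sqrt J\le1$, since otherwise the claimed bound is trivial. Markov's inequality and $\gamma=1/(10H^2)$ complete the proof. ∎
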